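\documentclass[10pt,conference,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sh}{{\hat S}}
\newcommand\e{\epsilon}
\newcommand\snr{\textsc{snr}}
\newcommand\sdr{\textsc{sdr}}
\DeclareMathOperator\Int{int}
\DeclareMathOperator\var{Var}
\DeclareMathOperator\vol{vol}

\begin{document}

\title{Minimal-Delay Joint Source-Channel Coding to Within a Factor of Two in
SNR at Large Bandwidth Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single Gaussian source symbol is sent in $n$ uses of a Gaussian channel whose
signal-to-noise ratio (SNR) is known to both terminals. We show that, as
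$n\to\infty$, the least SNR that gives a signal-to-distortion ratio of
$e^{nE+o(n)}$ lies between $\Gamma(E)=16(e^{E/2}-1)^2+4E$ and $2\Gamma(E)$. The
error term is uniform in the SNR. At high SNR the best signal-to-distortion
ratio therefore lies between $(\snr/32)^n$ and $(\snr/16)^n$, up to factors
$e^{o(n)}$ that do not depend on the SNR. In the limit of high SNR and large
$n$, minimal delay thus costs between 12.04 and 15.06~dB relative to Shannon's
limit. The codes are obtained by a random construction.
\end{abstract}

\section{Introduction}

The subject of this paper is the transmission of one Gaussian source symbol $S$
in $n$ uses of a memoryless Gaussian channel. A \emph{minimal-delay scheme}
consists of an encoder $x\colon\R\to\R^n$ with $\E\|x(S)\|^2\le nP$ and a
decoder that forms an estimate $\Sh$ from $Y=x(S)+Z$. Both are measurable maps
and may depend on $n$ and $P$. We scale the source and the independent noise
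components to zero mean and unit variance. Then $\snr=P$, and the
signal-to-distortion ratio is $\sdr=1/\E[(S-\Sh)^2]$. Its supremum over all
minimal-delay schemes is denoted by $\sdr_n^*(\snr)$. Logarithms are natural.

Comparing the rate-distortion function with the capacity~\cite{CoverT} gives
\begin{equation}
  \label{eq:shannon}
  \sdr_n^*(\snr)\le(1+\snr)^n .
\end{equation}
Long block codes approach the right-hand side. At high SNR, the ratio
$\snr/(\sdr_n^*)^{1/n}$ is therefore the factor by which a minimal-delay scheme
has to raise its power in order to match them. We determine this factor, for
large $n$, to within a factor of two. The result holds at every SNR and is
expressed through the increasing function
\begin{equation}
  \label{eq:Gamma}
  \Gamma(E)=16\,(e^{E/2}-1)^2+4E,\qquad E\ge0 .
\end{equation}

\begin{theorem}
  \label{thm:main}
  There is a sequence of real numbers $\e_n\to0$ such that, for all $n\ge1$ and
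  all $\snr>0$,
  \begin{equation}
    \label{eq:main}
    \Gamma^{-1}(\snr/2)-\e_n\;\le\;\frac1n\log\sdr_n^*(\snr)\;\le\;
    \Gamma^{-1}(\snr)+\e_n .
  \end{equation}
\end{theorem}

Because $\e_n$ does not depend on the SNR, we may let $\snr\to\infty$ with $n$
fixed. Since $\Gamma(E)e^{-E}\to16$, this gives
\begin{equation}
  \label{eq:loss}
  16\,e^{-\e_n}\le\liminf_{\snr\to\infty}\frac{\snr}{(\sdr_n^*)^{1/n}}
  \le\limsup_{\snr\to\infty}\frac{\snr}{(\sdr_n^*)^{1/n}}\le32\,e^{\e_n}.
\end{equation}

Our scheme quantizes the source and maps the quantizer cells, in order, to the
leaves of a random tree in $\R^n$. The lengths of the branches are chosen so
that the probability of confusing two cells offsets the squared error that the
confusion causes. The converse follows the volume of a growing neighborhood of
the signal set through all scales of the source.

Minimal-delay mappings go back to Shannon~\cite{Shannon}. Our starting point is
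the paper of Kleiner and Rimoldi~\cite{KR09}, who showed that repeated
quantization followed by one uncoded transmission attains an SDR of order
$\snr^n(\log\snr)^{-(n-1)}$. They later proved that their encoder cannot do
better~\cite{KR10}, so its loss in dB is unbounded for every $n\ge2$. For a
uniform source, Taherzadeh and Khandani~\cite[Theorem~8]{TK} obtained
$\sdr\ge c_n\snr^n$ by giving more significant digits wider guard spaces. The
constant $c_n$ in their proof contains a factor $2^{-8n^2}$, which corresponds
to a loss in dB that grows linearly with~$n$. Theorem~\ref{thm:main} shows that,
for the Gaussian source, $c_n=(32+o(1))^{-n}$ is attainable and that no scheme
does better than $(16+o(1))^{-n}$. Encoders that do not know the SNR are studied
in~\cite{TK,MM}; we do not consider them here.

Ingber et al.~\cite{ILZF} and Tridenski et al.~\cite{TZI} sharpened
\eqref{eq:shannon} for short blocks by means of generalized data processing
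inequalities. For large $n$, the closest work is that of Weinberger and
Merhav~\cite{WM}, who treat a bounded parameter under a worst-case criterion.
For squared error and high SNR, their converse bounds amount to a loss of less
than 5~dB, to be compared with the 12.04~dB in~\eqref{eq:loss}. Their
achievability bound rests on quantization followed by an ordinary channel code.
It needs an SNR of order $Ee^E$ to reach a large exponent $E$, so its loss is
again unbounded. They suggested that unequal error protection might do better,
and the lower bound in~\eqref{eq:main} confirms this at high SNR. At the other
extreme, that of unlimited bandwidth, Burnashev~\cite{Burnashev} found the exact
exponent. In our notation it reads $\snr\approx6E$ for small $E$, where
Theorem~\ref{thm:main} gives only the range from $4E$ to $8E$.

Several of our tools are borrowed. The tree ensemble is a superposition code
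with the structure of Derrida's generalized random energy model~\cite{Derrida},
which Merhav~\cite{Merhav} related to hierarchical codes. Orthogonal increments
of the kind we use appear in Subag's work on spherical spin
glasses~\cite{Subag}. To reach arbitrarily high SNR we combine the growing guard
spaces of~\cite{TK} with random ball partitions as in~\cite{CCGGP}. The converse
uses Ziv's two-point argument~\cite{Ziv}, the centroid identity behind the
packing bounds of Blichfeldt and Rankin~\cite{Blichfeldt,Rankin}, the
Brunn--Minkowski inequality, and a restriction to a smaller ball similar to the
spherical cap argument of~\cite{WM}. To our knowledge, the power allocation
\eqref{eq:beta}, the packing bound of Proposition~\ref{prop:packing}, and the
resulting Theorem~\ref{thm:main} are new.

\section{Proposed Communication Scheme}

\subsection{Encoder}

An \emph{$(N,R,B)$-constellation} is a sequence $x_1,\dots,x_N\in\R^n$ such
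that, for every $i$,
\begin{equation}
  \label{eq:constellation}
  \|x_i\|\le R\quad\text{and}\quad
  \sum_{j\ne i}(i-j)^2\,e^{-\|x_i-x_j\|^2/8}\le B .
\end{equation}
Deleting points and renumbering the others preserves \eqref{eq:constellation},
since no difference of indices increases.

Given such a constellation, the encoder writes $S=n(m+U)$, where $m=\Int(S/n)$
is the nearest integer and $U\in[-1/2,1/2)$. It divides $[-1/2,1/2)$ into $N$
equal cells with midpoints $u_1<\dots<u_N$. If $U$ lies in cell $i$, it sends
\begin{equation*}
  X=x_i+(4Rm,0,\dots,0).
\end{equation*}
The shift serves only to handle the tails of the source. Since $|m|\le2|S|/n$,
Minkowski's inequality gives
\begin{equation}
  \label{eq:power}
  \E\|X\|^2\le(1+8/n)^2R^2 .
\end{equation}

Our basic constellation is built as follows. Fix $E>0$ and an integer $L\ge1$,
let $n>L+1$, and put
\begin{equation*}
  \delta=E/L,\qquad w=e^{\delta/2},\qquad M=\lfloor w^n\rfloor .
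\end{equation*}
Take an $M$-ary tree with leaves at height $0$ and root at height $L$. Working
down from the root, give each node other than the root a random unit vector.
Given the vectors already drawn, it is uniform on the unit sphere of the
orthogonal complement of the vectors of the node's ancestors. The path to a leaf
then carries orthonormal vectors $g_L,\dots,g_1$, where $g_j$ belongs to the
node at height $j-1$. The leaf is assigned the point
\begin{equation}
  \label{eq:beta}
  x=\sqrt n\sum_{j=1}^L\beta_jg_j,\qquad
  \beta_j=\sqrt{8\delta}\,(w^j+w^{j-1}-1).
\end{equation}
Leaves are numbered from left to right. At most half of them will be discarded
in Lemma~\ref{lem:tree}. The next result collects what we need to know about the
amplitudes $\beta_j$.

\begin{proposition}
  \label{prop:amplitudes}
  Fix $1\le k\le L$. Let $\zeta_j=w^{2(j-k)}$ for $0\le j\le k$, and let
  \begin{equation*}
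    a_k=\sum_{j=1}^k\beta_j^2,\quad
    \rho_k=\sum_{j=1}^k\beta_j\sqrt{\zeta_j-\zeta_{j-1}},\quad
    \xi=\frac{\rho_k}{\sqrt{a_k}},\quad
    \lambda_j=\frac{\beta_j}{2\sqrt{\zeta_j-\zeta_{j-1}}}.
  \end{equation*}
  Then:
  \begin{enumerate}
    \item $\rho_k^2=8\delta\,\frac{w+1}{w-1}\,(w^k-1)^2$ and
      $a_k=\rho_k^2+8k\delta$;
    \item $0<\lambda_1\le\dots\le\lambda_k$;
    \item $\sqrt{a_k}\,\lambda_1\zeta_0\ge4\xi$.
  \end{enumerate}
\end{proposition}

\begin{IEEEproof}
  These are computations with geometric sums; see
  Appendix~\ref{app:amplitudes}.
\end{IEEEproof}

Every leaf has $\|x\|^2=na_L$. By point~1, $a_L\to2\Gamma(E)$ as $L\to\infty$
with $E$ fixed.

\subsection{Decoder}

The decoder first estimates the shift by $\hat m=\Int(Y_1/(4R))$. It subtracts
$4R\hat m$ from $Y_1$, finds the index $\hat\imath$ of a constellation point
nearest to the resulting vector, and outputs
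\begin{equation*}
  \Sh=n(\hat m+u_{\hat\imath}).
\end{equation*}

\subsection{Error Analysis}

\begin{lemma}
  \label{lem:mse}
  If an $(N,R,B)$-constellation exists, $R^2\ge\max\{1,8\log N\}$, and
  $\snr\ge(1+8/n)^2R^2/n$, then
  \begin{equation*}
    \sdr_n^*(\snr)\ge\frac{N^2}{n^2(2B+13)} .
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
  The power constraint holds by~\eqref{eq:power}. Condition on $S$.

  If $|Z_1|<R$, then $\hat m=m$ and
  $|\Sh-S|\le n(|\hat\imath-i|+1/2)/N$. For $j\ne i$, the probability that
  $|Z_1|<R$ and $\hat\imath=j$ is at most $e^{-\|x_i-x_j\|^2/8}$. This case
  therefore contributes at most $n^2(2B+1)/N^2$ to the mean-squared error.

  If $|Z_1|\ge R$, then $|\hat m-m|\le(R+|Z_1|)/(4R)+1/2$, so that
  $|\Sh-S|\le n(|\hat m-m|+1)\le2n|Z_1|$. This case contributes at most
  \begin{equation*}
    4n^2e^{-R^2/4}\,\E[Z_1^2e^{Z_1^2/4}]\le12n^2e^{-R^2/4}\le12n^2/N^2 .
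  \end{equation*}
  Adding the two contributions gives the claim.
\end{IEEEproof}

Our conventions for $o(\cdot)$ and $O(\cdot)$ are stated in
Appendix~\ref{app:notation}.

\begin{lemma}
  \label{lem:tree}
  Let $E>0$ and $a>2\Gamma(E)$. For all large $n$ there is an
  $(N,\sqrt{na},B)$-constellation with $e^{nE/2-o(n)}\le N\le e^{nE/2}$ and
  $B=e^{o(n)}$.
\end{lemma}

\begin{IEEEproof}
  Fix $L$ so large that $a_L\le a$, and draw the tree.

  \emph{Expurgation.} Consider a leaf $x$ with vectors $g_1,\dots,g_L$, and let
  $1\le k\le L$. A node at height $j<k$ is a \emph{$k$-rival} of $x$ if its
  lowest common ancestor with $x$ has height $k$. There are at most $M^{k-j}$
  such nodes. The unit vector $v=a_k^{-1/2}\sum_{i\le k}\beta_ig_i$ lies in the
  orthogonal complement $H$ of $g_{k+1},\dots,g_L$, which has dimension
  $n-L+k$. For a $k$-rival at height $j$, let $g'_k,\dots,g'_{j+1}$ be the
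  vectors on its path below the common ancestor, and put
  \begin{equation*}
    z_j=1-\sum_{i=j+1}^k\langle v,g_i'\rangle^2 .
  \end{equation*}
  Given $g_1,\dots,g_L$, these vectors form a uniformly distributed orthonormal
  frame in $H$. Hence $z_j$ has the beta distribution with parameters
  $(n-L+j)/2$ and $(k-j)/2$. With $p=(n-L-1)/2$, and with $\mathrm B$ denoting
  the beta function,
  \begin{equation*}
    \E[z_j^{-p}]=
    \frac{\mathrm B\bigl(\frac{j+1}2,\frac{k-j}2\bigr)}
         {\mathrm B\bigl(\frac{n-L+j}2,\frac{k-j}2\bigr)}=O(n^{L/2}).
  \end{equation*}
  Call $x$ \emph{good} if, for all $0\le j<k\le L$, the sum of $z_j^{-p}$ over
  its $k$-rivals at height $j$ is at most $n^LM^{k-j}$. By Markov's inequality,
  a leaf is good with probability $1-O(n^{-L/2})$. Fix a tree in which at least
  half of the leaves are good, and keep only those. Then $M^L/2\le N\le M^L$.

  \emph{Distances to rivals.} Fix a good leaf $x$ and a value of $k$, and use
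  the notation of Proposition~\ref{prop:amplitudes}. Put $t_j=z_j/\zeta_j$.
  Since $M^{k-j}\zeta_j^p=O(1)$, we have
  \begin{equation}
    \label{eq:good}
    \sum_{\text{$k$-rivals at height $j$}}t_j^{-p}=O(n^L).
  \end{equation}
  In particular $t_j\ge1-o(1)$, uniformly over the rivals.

  Let $x'$ be a $k$-rival leaf. Its path defines $z_0\le\dots\le z_{k-1}$, and
  we set $z_k=1=\zeta_k$. We have $\|x-x'\|^2=2n(a_k-\sqrt{a_k}\,I)$, where
  $I=\sum_{j\le k}\beta_j\langle v,g_j'\rangle$. Bounding the square root by its
  tangent at $\zeta_j-\zeta_{j-1}$ and summing by parts,
  \begin{align*}
    I&\le\sum_{j=1}^k\beta_j\sqrt{z_j-z_{j-1}}
     \le\rho_k+\sum_{j=1}^k\lambda_j
       \bigl[(z_j-\zeta_j)-(z_{j-1}-\zeta_{j-1})\bigr]\\
     &=\rho_k-\lambda_1\zeta_0(t_0-1)
       -\sum_{j=1}^{k-1}(\lambda_{j+1}-\lambda_j)\,\zeta_j(t_j-1)\\
     &\le\rho_k-\lambda_1\zeta_0(t_0-1)+o(1).
  \end{align*}
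  The last step uses point~2 of Proposition~\ref{prop:amplitudes}. By point~1,
  $\xi<1$ and $a_k-\sqrt{a_k}\rho_k=8k\delta/(1+\xi)$. Let
  $\theta=\min\{2\xi,1\}$. By point~3,
  $\sqrt{a_k}\lambda_1\zeta_0/4\ge\theta/2$. Using first $t_0-1\ge-o(1)$ and
  then $t_0-1\ge\log t_0$, we obtain
  \begin{equation}
    \label{eq:distance}
    \frac{\|x-x'\|^2}{8n}\ge\frac{2k\delta}{1+\xi}+\frac\theta2\log t_0-o(1).
  \end{equation}

  \emph{Summation.} Since $t_0\ge1-o(1)$, we have
  $t_0^{-\theta n/2}=O(t_0^{-\theta p})$. By H\"older's inequality
  and~\eqref{eq:good}, the sum of $t_0^{-\theta p}$ over the $k$-rival leaves is
  at most $M^{k(1-\theta)}e^{o(n)}$. Thus \eqref{eq:distance} gives
  \begin{equation*}
    \sum_{\text{$k$-rival leaves $x'$}}e^{-\|x-x'\|^2/8}
    \le\exp\Bigl\{-nk\delta\Bigl(\frac2{1+\xi}-\frac{1-\theta}2\Bigr)+o(n)\Bigr\}
    \le e^{-nk\delta+o(n)} .
  \end{equation*}
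  Here we used $\frac2{1+\xi}-1\ge\max\{1-2\xi,0\}=1-\theta$. The indices of $x$
  and of a retained $k$-rival leaf differ by less than $M^k$, and
  $M^{2k}\le e^{nk\delta}$. Each of the $L$ values of $k$ therefore contributes
  at most $e^{o(n)}$ to the sum in~\eqref{eq:constellation}.
\end{IEEEproof}

In Lemma~\ref{lem:tree} the SNR stays fixed while $n$ grows. The next lemma
enlarges a constellation without limit in a fixed dimension.

\begin{lemma}
  \label{lem:extend}
  If an $(N,R,B)$-constellation exists in $\R^n$, then for every integer
  $T\ge0$ there is one with parameters
  \begin{equation*}
    \Bigl(2^{nT}N,\;\;2^T\bigl(R+14\sqrt{n+\log N}\bigr),\;\;B+1\Bigr).
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
  Let $d>0$, and let $c_1,c_2,\dots$ be independent and uniform on the ball of
  radius $3(R+d)$ about the origin. Accept the pair $(k,i)$ if the point
  $c_k+x_i$ has norm at most $2(R+d)$ and is farther than $R+d$ from each of
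  $c_1,\dots,c_{k-1}$. This happens with probability
  $(2/3)^n(1-3^{-n})^{k-1}$, so the expected number of accepted pairs is $2^nN$.
  Take an outcome with at least that many, keep exactly $2^nN$ of them, and
  order their points lexicographically by $(k,i)$.

  Points that share the value of $k$ contribute at most $B$ to each sum
  in~\eqref{eq:constellation}. Points with different values of $k$ are more than
  $d$ apart, because the earlier point is within $R$ of its center and the later
  one is farther than $R+d$ from that center. The new parameters are therefore
  \begin{equation*}
    \bigl(2^nN,\;2(R+d),\;B+(2^nN)^3e^{-d^2/8}\bigr).
  \end{equation*}
  Apply this step $T$ times, with $d_j^2=32\log(2^{nj}N)$ in step $j$. The third
  parameter grows by at most $\sum_{j\ge1}2^{-nj}\le1$. The final radius is
  $2^T(R+2\sum_{j\le T}2^{-j}d_j)$, and Jensen's inequality gives
  \begin{equation*}
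    2\sum_{j\ge1}2^{-j}d_j\le2\sqrt{32(2n\log2+\log N)}\le14\sqrt{n+\log N},
  \end{equation*}
  as required.
\end{IEEEproof}

\subsection{Achieving the Lower Bound at Every SNR}
\label{sec:lower}

Write $F_n(\snr)=\frac1n\log\sdr_n^*(\snr)$. This function is nonnegative and
nondecreasing.

Fix $\snr>0$ and $0<E<\Gamma^{-1}(\snr/2)$, and choose $a$ strictly between
$2\Gamma(E)$ and $\snr$. The constellation of Lemma~\ref{lem:tree} has
$R^2=na\ge8nE\ge8\log N$, so Lemma~\ref{lem:mse} gives
$\liminf_nF_n(\snr)\ge E$. By the monotonicity of $F_n$ and the continuity of
$\Gamma^{-1}$, it follows that
\begin{equation}
  \label{eq:lower}
  F_n(\snr)\ge\Gamma^{-1}(\snr/2)-o(1)
\end{equation}
uniformly on every bounded range of SNRs.

To cover large SNRs, fix $\e>0$ and choose $E_0>0$ such that
\begin{equation*}
  \sqrt{32}\,e^{E/2}+14\sqrt{1+E/2}\le\sqrt{32}\,e^{(E+\e)/2}
  \quad\text{for all }E\ge E_0 .
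\end{equation*}
Let $E$ range over a finite grid in $[E_0,E_0+\log4]$ that contains both
endpoints and has mesh at most~$\e$. Apply Lemma~\ref{lem:tree} with $a=32e^E$,
which exceeds $2\Gamma(E)$ by~\eqref{eq:Gammafacts}, and then apply
Lemma~\ref{lem:extend}. With $E'=E+T\log4$, the result is a constellation of
radius $\sqrt{32n}\,e^{(E'+\e)/2}$ with $B=e^{o(n)}$, whose size lies between
$e^{nE'/2-o(n)}$ and $e^{nE'/2}$. The $o(n)$ terms do not depend on~$T$. For all
large $n$, Lemma~\ref{lem:mse} therefore gives
\begin{equation*}
  F_n(32e^{E'+2\e})\ge E'-\e
\end{equation*}
for all these $E'$ at once. They cover $[E_0,\infty)$ with gaps of at most $\e$,
so $F_n(\snr)\ge\log(\snr/32)-4\e$ for all $\snr\ge32e^{E_0+2\e}$. Since
$\Gamma^{-1}(\snr/2)-\log(\snr/32)\to0$ as $\snr\to\infty$, the bound
\eqref{eq:lower} is uniform over all $\snr>0$.

Finally, the error term in~\eqref{eq:lower} is finite for every $n$.
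Lemma~\ref{lem:extend}, applied to the single point $0$, and
Lemma~\ref{lem:mse} give $\sdr_n^*(126^2\,4^T)\ge4^{nT}/(15n^2)$ for all
$T\ge0$. Hence $\Gamma^{-1}(\snr/2)-F_n(\snr)$ is bounded above. This proves the
lower bound in Theorem~\ref{thm:main}.

\section{A Limit on All Minimal-Delay Schemes}

\subsection{Reduction to a Packing Problem}

Call a sequence $x_1,\dots,x_N\in\R^n$ \emph{separated} if
\begin{equation}
  \label{eq:separated}
  \|x_i-x_j\|\ge4\sqrt{\log|i-j|}-2\quad\text{for all }i\ne j .
\end{equation}
Translates and subsequences of a separated sequence are separated. Let $N_n(a)$
be the supremum of the lengths of separated sequences in a ball of radius
$\sqrt{na}$.

\begin{lemma}
  \label{lem:reduction}
  For all $n$ and $\snr>0$,
  $\;\sdr_n^*(\snr)\le32(n+1)^3\,N_n\bigl((1+1/n)\snr\bigr)^2$.
\end{lemma}

\begin{IEEEproof}
  Consider a scheme with finite mean-squared error $D$, which is positive
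  by~\eqref{eq:shannon}. Let $G$ be the set of source values $s$ for which
  \begin{equation*}
    \|x(s)\|^2\le(n+1)\snr\quad\text{and}\quad
    \E[(\Sh-s)^2\mid S=s]\le2(n+1)D .
  \end{equation*}
  Markov's inequality gives $\Pr[S\in G]\ge1/(2(n+1))$. The source density is
  below $1/2$, so $G$ has Lebesgue measure at least $1/(n+1)$. Let
  $\Delta^2=32(n+1)D$. By averaging, some translate of $\Delta\Z$ contains
  points $s_1<\dots<s_N$ of $G$ with $N\ge1/((n+1)\Delta)$, that is, with
  $1/D\le32(n+1)^3N^2$.

  It remains to show that the points $x_i=x(s_i)$ are separated. Test $s_i$
  against $s_j$ by choosing the value closer to $\Sh$. Since
  $|s_i-s_j|\ge\Delta|i-j|$, Chebyshev's inequality bounds both error
  probabilities by $1/(4|i-j|^2)$. No test has average error probability below
  $\Pr[Z_1>t]$, where $t=\|x_i-x_j\|/2$. Also
  $\Pr[Z_1>t]\ge\Pr[t<Z_1<t+1]\ge\frac14e^{-(t+1)^2/2}$. Hence
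  $(t+1)^2\ge4\log|i-j|$, which is~\eqref{eq:separated}.
\end{IEEEproof}

\subsection{The Packing Bound}

We normalize volume so that a ball of radius $r$ has volume $r^n$. The
Brunn--Minkowski inequality~\cite{Gardner} then states that the open
$\eta$-neighborhood $A^\eta$ of a nonempty bounded Borel set $A\subset\R^n$
satisfies
\begin{equation}
  \label{eq:BM}
  \vol(A^\eta)^{1/n}\ge\vol(A)^{1/n}+\eta .
\end{equation}

\begin{proposition}
  \label{prop:packing}
  For every $a>0$, $\;\limsup_{n\to\infty}\frac2n\log N_n(a)\le\Gamma^{-1}(a)$.
\end{proposition}

The proof grows disjoint neighborhoods around blocks of consecutive points. When
many of them meet, it passes to longer blocks. A place where they meet is near
many points that are far from one another, and is therefore nearer still to
their centroid. This makes all later growth cheaper.

\begin{IEEEproof}
  Suppose that $E>0$ and $N_n(a)\ge e^{nE/2}$ for infinitely many $n$. We
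  restrict attention to these $n$ and show that $a\ge\Gamma(E)$.

  \emph{Parameters.} Fix $L\ge3$ and let $\delta=E/L$. Choose $r_*>2\sqrt E$
  such that
  \begin{equation}
    \label{eq:rstar}
    (e^{\delta/2}-1)\sqrt{r_*^2-4E}>\sqrt a+1 .
  \end{equation}
  Then take any $\eta\in(0,\sqrt\delta)$ so small that
  $\gamma=L\sqrt{4\eta r_*+4\eta^2}$ is at most $e^{-E/2}$. None of these
  numbers depends on~$n$. In this proof we set
  \begin{equation*}
    M=\lfloor e^{n\delta/2}\rfloor,\qquad w=M^{1/n},\qquad
    V_\ell=8(\ell-2)\log w\quad(2\le\ell\le L).
  \end{equation*}
  Thus $w\le e^{\delta/2}$, $w\to e^{\delta/2}$, and $V_\ell\le4E$.

  Take a separated sequence of length $M^L$ in the ball of radius $\sqrt{na}$
  about the origin, and divide its points by $\sqrt n$. Split it into
  consecutive \emph{$\ell$-blocks} of length $M^\ell$. The \emph{children} of an
  $\ell$-block are the $(\ell-1)$-blocks that it contains. Two points whose
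  indices differ by at least $M^\ell$ are at distance at least
  \begin{equation}
    \label{eq:blockdistance}
    4\sqrt{\ell\log w}-2/\sqrt n .
  \end{equation}

  \emph{Neighborhoods.} For a probability distribution $\mu$ on the points, with
  mean $\bar\mu$ and variance $\var\mu=\int\|x-\bar\mu\|^2d\mu(x)$, we have
  \begin{equation}
    \label{eq:centroid}
    \int\|y-x\|^2d\mu(x)=\|y-\bar\mu\|^2+\var\mu .
  \end{equation}
  For an $\ell$-block $J$, let $W_J(r)$ be the set of all $y$ for which some
  $\mu$ supported on $J$ has $\var\mu\ge V_\ell$ and
  $\int\|y-x\|^2d\mu(x)\le r^2$. When $r^2\ge V_\ell$, write
  $u=\sqrt{r^2-V_\ell}$. For large $n$ these sets have four properties.
  \begin{enumerate}
    \item[(a)] Every $y\in W_J(r)$ is within distance $r$ of a point of $J$.
    \item[(b)] $W_J(r)^\eta\subset W_J(r')$, where $r'^2=V_\ell+(u+\eta)^2$.
    \item[(c)] If $y\in W_J(r)$, then $a\ge V_\ell$ and
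      $\|y\|\le\sqrt{a-V_\ell}+u$.
    \item[(d)] If at least $2L$ children of $J$ have a point within distance $r$
      of $y$, then $y\in W_J(r)$.
  \end{enumerate}
  Property~(a) is immediate. For~(b), note that $\|y-\bar\mu\|\le u$
  by~\eqref{eq:centroid}, so moving $y$ by at most $\eta$ increases
  \eqref{eq:centroid} by at most $2u\eta+\eta^2$. For~(c), apply
  \eqref{eq:centroid} also at the origin to get $\|\bar\mu\|^2\le a-V_\ell$.
  For~(d), list the children in question in order and take every second one.
  This yields $L$ points within distance $r$ of $y$ whose indices differ
  pairwise by at least $M^{\ell-1}$. The variance of the uniform distribution on
  them is half the mean squared distance between two independent samples.
  By~\eqref{eq:blockdistance} it is at least
  $(1-1/L)\,8(\ell-1)\log w-o(1)$, which exceeds $V_\ell$ for large $n$.

  \emph{States.} Call $(\ell,r,b,c)$, with $2\le\ell\le L$ and $r,b,c>0$, a
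  \emph{state} if there are pairwise disjoint Borel sets
  $\Omega_J\subset W_J(r)$, one for each $\ell$-block $J$, such that
  \begin{equation}
    \label{eq:state}
    \vol(\Omega_J)\le(w^\ell b)^n\ \text{ for all }J,\qquad
    \sum_J\vol(\Omega_J)\ge c\,(w^Lb)^n .
  \end{equation}
  In a state some $W_J(r)$ is nonempty, so $r^2\ge V_\ell$.
  By~\eqref{eq:blockdistance}, the balls of radius $\eta$ around the first
  points of the $2$-blocks are disjoint for large $n$. Since $V_2=0$, it follows
  that $(2,\eta,\eta w^{-2},1)$ is a state.

  Given a state and $\ell<\ell'\le L$, call $y\in\Omega_J$
  \emph{$\ell'$-crowded} if the $\ell'$-block containing $J$ has at least $2L$
  children with a point within distance $r+2\eta$ of $y$. Call $y$
  \emph{crowded} if this holds for some $\ell'$. One of the following two moves
  always applies.

  \emph{Merging.} Suppose that the crowded points make up at least half of
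  $\sum_J\vol(\Omega_J)$. Then for some $\ell'>\ell$ the $\ell'$-crowded points
  make up at least a fraction $1/(2L)$. Keep only these, and unite the sets that
  belong to the same $\ell'$-block. Each union has volume at most
  $M^{\ell'-\ell}(w^\ell b)^n=(w^{\ell'}b)^n$. By~(d), we obtain the state
  \begin{equation*}
    \bigl(\ell',\;r+2\eta,\;b,\;c/(2L)\bigr).
  \end{equation*}

  \emph{Growing.} Otherwise let $A_J\subset\Omega_J$ consist of the points that
  are not crowded, and put $b'=b+\eta w^{-\ell}$. By~\eqref{eq:BM} and the first
  condition in~\eqref{eq:state}, $\vol(A_J^\eta)\ge(b'/b)^n\vol(A_J)$. Choose a
  Borel set $C_J\subset A_J^\eta$ of volume exactly $(b'/b)^n\vol(A_J)$. Then
  \begin{equation*}
    \vol(C_J)\le(w^\ell b')^n,\qquad
    \sum_J\vol(C_J)\ge\frac c2\,(w^Lb')^n .
  \end{equation*}
  We claim that no point lies in more than $(2L)^L$ of the sets $C_J$. Let $y$
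  lie in $C_J$ for all $J$ in a family $\mathcal J$, and pick $y_J\in A_J$
  within distance $\eta$ of $y$. By~(a), every block of $\mathcal J$ has a point
  within distance $r+2\eta$ of every $y_J$. No $y_J$ is crowded. Hence every
  block of level above $\ell$ has fewer than $2L$ children that contain a member
  of $\mathcal J$. Descending from the single $L$-block gives
  $|\mathcal J|\le(2L)^L$, as claimed.

  Now make the sets $C_J$ disjoint by assigning each point to the first set that
  contains it. By~(b), we obtain the state
  \begin{equation*}
    \bigl(\ell,\;r',\;b+\eta w^{-\ell},\;c/(2(2L)^L)\bigr),\qquad
    r'^2=V_\ell+(u+\eta)^2 .
  \end{equation*}

  Start from the initial state and move until $r\ge r_*$ for the first time.
  Each move increases $r^2$ by at least $\eta^2$ and $r$ by at most $2\eta$. The
  number of moves is therefore bounded independently of $n$, and the final state
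  has $r\le r_*+2\eta$ and $c^{1/n}\to1$.

  \emph{A potential.} Consider $\phi=b-uw^{-\ell}$, where as before
  $u=\sqrt{r^2-V_\ell}$. Initially $\phi=0$. Growing increases $u$ by $\eta$ and
  $b$ by $\eta w^{-\ell}$, so it leaves $\phi$ unchanged. In a merge from
  $(\ell,u)$ to $(\ell',u')$, put $t=w^{\ell'-\ell}$. Then
  $u'^2+8\log t=u^2+4\eta r+4\eta^2$, and so
  $u\ge\sqrt{u'^2+8\log t}-\gamma/L$. By the Cauchy--Schwarz inequality,
  \begin{equation*}
    \sqrt{u'^2+8\log t}\;\ge\;\frac{u'}t+\sqrt{8(1-t^{-2})\log t}
    \;\ge\;\frac{u'}t+4\Bigl(1-\frac1t\Bigr),
  \end{equation*}
  where the second step uses $\log t\ge2(t-1)/(t+1)$ for $t\ge1$. The change in
  $\phi$ is thus
  \begin{equation*}
    w^{-\ell}(u-u'/t)\ge4(w^{-\ell}-w^{-\ell'})-\gamma/L .
  \end{equation*}
  There are fewer than $L$ merges, so the final state satisfies
  \begin{equation}
    \label{eq:potential}
    b\ge uw^{-\ell}+4(w^{-2}-w^{-\ell})-\gamma .
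  \end{equation}

  \emph{Comparison of volumes.} By~(c), the disjoint sets of the final state lie
  in a ball of radius $\sqrt{a-V_\ell}+u$. This radius is bounded and
  $c^{1/n}\to1$, so \eqref{eq:state} gives $w^Lb\le\sqrt{a-V_\ell}+u+o(1)$.
  Together with~\eqref{eq:potential},
  \begin{equation*}
    (w^{L-\ell}-1)\,u+4(w^{L-2}-w^{L-\ell})-w^L\gamma\le\sqrt{a-V_\ell}+o(1).
  \end{equation*}
  Here $u\ge\sqrt{r_*^2-4E}$, the second term is nonnegative, and
  $w^L\gamma\le1$. For large $n$, the case $\ell<L$ would therefore
  contradict~\eqref{eq:rstar}. Hence $\ell=L$, and letting $n\to\infty$ gives
  \begin{equation*}
    4(e^{E/2-\delta}-1)-e^{E/2}\gamma\le\sqrt{a-4(E-2\delta)} .
  \end{equation*}
  Let $\eta\to0$, so that $\gamma\to0$, and then let $L\to\infty$. We obtain
  $4(e^{E/2}-1)\le\sqrt{a-4E}$, which is $a\ge\Gamma(E)$.
\end{IEEEproof}

\subsection{The Upper Bound at Every SNR}

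Since $N_n$ is nondecreasing and $\Gamma^{-1}$ is continuous,
Proposition~\ref{prop:packing} gives
\begin{equation}
  \label{eq:upper}
  \frac2n\log N_n(a)\le\Gamma^{-1}(a)+o(1)
\end{equation}
uniformly on every bounded range of $a$.

To cover large $a$, fix $\e>0$ and choose $a_0$ with
$\Gamma^{-1}(a_0)\le\log(a_0/16)+\e$. Consider a separated sequence in a ball of
radius $\sqrt{na}$. A ball of radius $\sqrt{na_0}$, whose center is uniform on
the concentric ball of radius $\sqrt{na}+\sqrt{na_0}$, contains each point of
the sequence with probability $(1+\sqrt{a/a_0})^{-n}$. The points it contains
form a separated sequence, and so
\begin{equation*}
  N_n(a)\le\bigl(1+\sqrt{a/a_0}\bigr)^nN_n(a_0).
\end{equation*}
For $a\ge a_0/\e^2$ this gives
\begin{equation*}
  \frac2n\log N_n(a)\le\log(a/16)+3\e+o(1)\le\Gamma^{-1}(a)+3\e+o(1),
\end{equation*}
where the $o(1)$ does not depend on $a$. Hence \eqref{eq:upper} is uniform over
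all $a>0$.

By~\eqref{eq:Gammafacts},
$\Gamma^{-1}((1+1/n)\snr)\le\Gamma^{-1}(\snr)+1/n$. Lemma~\ref{lem:reduction}
now gives $F_n(\snr)\le\Gamma^{-1}(\snr)+o(1)$, uniformly in the SNR. For each
fixed $n$, the difference $F_n(\snr)-\Gamma^{-1}(\snr)$ is bounded above
by~\eqref{eq:shannon}. Together with Section~\ref{sec:lower}, this proves
Theorem~\ref{thm:main}.

\begin{remark}
  The factor of two has a geometric reading. An error exponent $E$ calls for a
  squared distance of $8E$ per dimension. The converse turns this into a
  variance of $4E$, as it would be for the vertices of a regular simplex. The
  analysis of the random tree spends the full amount, $a_L-\rho_L^2=8E$. The
  same factor separates Blichfeldt's bound for sphere packings from the
  performance of random packings.
\end{remark}

\section{Conclusions}

For a Gaussian source sent one symbol at a time over a Gaussian channel, we have
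determined the SNR needed for a given distortion exponent to within a factor of
two as the number $n$ of channel uses grows. The error term is uniform in the
SNR. At high SNR, the cost of minimal delay stays bounded as $n$ grows, and in
the limit it lies between a factor of $16$ and a factor of $32$ in power.

The exact factor remains undetermined. We have not estimated the rate at which
$\e_n$ tends to zero, so the constants $16$ and $32$ are not numerical
guarantees for small $n$. Unlike the scheme of~\cite{KR09}, our constellations
are not explicit, and we make no claim about the complexity of encoding or
decoding them.

\appendices

\section{Proof of Proposition~\ref{prop:amplitudes}}
\label{app:amplitudes}

We have $\sqrt{\zeta_j-\zeta_{j-1}}=w^{j-k}\sqrt{1-w^{-2}}$ and
\begin{equation*}
  \sum_{j=1}^kw^j(w^j+w^{j-1}-1)
  =\frac{w(w^{2k}-1)}{w-1}-\frac{w(w^k-1)}{w-1}
  =\frac{w^{k+1}(w^k-1)}{w-1}.
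\end{equation*}
This gives the formula for $\rho_k^2$. With $\rho_0=0$, that formula implies
\begin{equation*}
  \rho_k^2-\rho_{k-1}^2=8\delta\,(w^k+w^{k-1})(w^k+w^{k-1}-2)=\beta_k^2-8\delta ,
\end{equation*}
and summing over $k$ completes point~1.

Point~2 follows from
\begin{equation*}
  \lambda_j=\frac{w^k}2\sqrt{\frac{8\delta}{1-w^{-2}}}\;(1+w^{-1}-w^{-j}).
\end{equation*}

For point~3, note that $1-w^{-2}=1-e^{-\delta}\le\delta$. Hence
$\lambda_1\ge\sqrt2\,w^k$ and
\begin{equation*}
  a_k\ge8\delta\sum_{j=1}^kw^{2j}=8\delta\,\frac{w^{2k}-1}{1-w^{-2}}
  \ge8(w^{2k}-1).
\end{equation*}
It follows that $\sqrt{a_k}\,\lambda_1\zeta_0\ge4\sqrt{1-\zeta_0}$. The
Cauchy--Schwarz inequality gives $\rho_k^2\le a_k(1-\zeta_0)$, so
$\sqrt{1-\zeta_0}\ge\xi$.
\hfill\IEEEQED

\section{Asymptotic Notation and Properties of $\Gamma$}
\label{app:notation}

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. They may depend on
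parameters fixed beforehand, such as $E$, $a$, $L$ and $\eta$, but not on the
leaf, block or point under consideration. Uniformity in the SNR is stated
wherever it is claimed.

With $y=e^{E/2}\ge1$ we have $\Gamma(E)=16(y-1)^2+8\log y$ and
$\Gamma'(E)=16y(y-1)+4$. Since $\log y\le y-1$,
\begin{equation}
  \label{eq:Gammafacts}
  \Gamma(E)\le\Gamma'(E),\qquad\Gamma(E)<16e^E,\qquad
  \lim_{E\to\infty}\Gamma(E)e^{-E}=16 .
\end{equation}
The first relation shows that $\Gamma^{-1}(\tau a)\le\Gamma^{-1}(a)+\log\tau$
for $\tau\ge1$. The other two show that $\Gamma^{-1}(a)-\log(a/16)$ is positive
and tends to zero as $a\to\infty$.

\end{document}
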